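# A SHORT PROOF THAT MARGIN GOVERNS THE COMPLEXITY OF TRAINING A RELU

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A recent paper determines the cost of fitting one rectified linear unit to $n$ points when some optimal neuron has activation margin $\gamma$. Time $n^{O(1/\gamma^2)}\mathrm{poly}(L)$ suffices on inputs of $L$ bits, the problem is W[1]-hard in $1/\gamma^2$, and the exponent is tight under the Exponential Time Hypothesis (ETH). We give a simpler proof of the full result. The lower bound follows from one identity: if the vertices of a graph are labeled $+1$ and the midpoints of its edges $-1$, then the least $\ell^p$ loss is the sample size minus the independence number, for every $p\ge1$. Its proof sorts the vertices and uses convexity once. The upper bound follows from one extremal lemma. For squared loss, applying that lemma a second time replaces convex quadratic programming by Gaussian elimination.

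## 1 INTRODUCTION

Let $\sigma(t)=\max\{0,t\}$. Training a rectified linear unit means choosing $w\in\mathbb R^d$ and $b\in\mathbb R$ so that the outputs $\sigma(w^\top x_i+b)$ best fit given labels $y_1,\dots,y_n$. The problem is NP-hard (Dey et al., 2020; Goel et al., 2021). It can be solved by examining $n^{O(d)}$ partitions of the sample (Arora et al., 2018), and under ETH the exponent cannot be lowered to $o(d)$ (Froese et al., 2022).

The paper *Margin, Not Dimension, Governs the Complexity of Training a ReLU* (Anonymous, 2026), which we call the *source paper*, showed that a margin changes the answer. If some optimal neuron keeps every input at distance $\gamma$ from its kink, the right exponent is $\Theta(1/\gamma^2)$ in every dimension. Its algorithm calls an exact solver for convex quadratic programs. Its hardness proof balances a small threshold against a large number of repeated points, and then estimates the loss on three classes of vertices. We show that none of these devices is needed.

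### 1.1 Our Results

The three statements below are due to the source paper, and we keep its numbering. The first two form its main result. Our contribution is their proof.

**Theorem 1.1** (restated as Theorem 3.3)**.** *Suppose some optimal neuron separates a rational sample with margin $\gamma\in(0,1]$. Under squared loss, an optimal neuron can be found in time $n^{O(1/\gamma^2)}\mathrm{poly}(L)$. The same is true under every convex coercive loss whose fixed-pattern programs can be solved exactly in polynomial time.*

**Theorem 1.2** (restated as Theorem 5.2)**.** *For every $p\ge1$, training under the $\ell^p$ loss with this promise is W[1]-hard in $1/\gamma^2$. Under ETH it has no algorithm with running time $\varphi(1/\gamma)\,n^{o(1/\gamma^2)}$ for computable $\varphi$.*

The third statement is a corollary of the first.

**Theorem 1.3** (restated as Theorem 4.1)**.** *Under squared loss, instances whose optimal margin is at least a computable rate $\omega(1/\sqrt d)$ can be solved in time $\varphi(d)n^{o(d)}\mathrm{poly}(L)$. Hence no family witnessing the dimension lower bound has such margins throughout.*

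### 1.2 Our Techniques

The main simplification is in the lower bound. We keep the midpoints of Froese et al. (2022), together with the orthonormal embedding and the witness neuron of the source paper. Both papers label the midpoints $0$. For $p>1$, a small output then gains at a vertex to first order and costs at a midpoint only to order $p$. They compensate by repeating each midpoint many times and by treating small and large outputs separately.

We label each midpoint $-1$ and include it once. Suppose a vertex has output $s$ and has a neighbor with at least as large a preactivation. Their midpoint has output at least $s$, so the vertex and the midpoint together cost at least
$$|1-s|^p+(1+s)^p\ \ge\ 2 .$$
The zero neuron pays exactly $2$ for these points. Only local maxima can therefore save anything, and once ties are broken the local maxima form an independent set.

For the upper bound we follow the source paper in reading the optimal activation pattern off a signed sum of few inputs. We prove that such a sum exists by putting the two inequalities of Novikoff (1963) in extremal form. The new step is to use the margin twice. An optimum with a margin is an ordinary least-squares fit to its active points. Among these fits we must find one that is silent on the other points, and the same lemma, applied inside a subspace, supplies it.

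### 1.3 Other Related Work

Counting large-margin labelings by perceptron compression is due to Moran et al. (2020), after Ben-David et al. (2002). The description of differentiable local minima of a ReLU loss as least-squares solutions is also known; see, for example, Liu (2020).

The vertices that follow all their neighbors in an ordering form an independent set. We borrow this observation from the probabilistic proof of the Caro–Wei bound (Alon & Spencer, 2000). The nearest precedent we know for our identity is due to Alkhouri et al. (2022). They express the independence number of an $N$-vertex graph through the minimum of $-\sum_v\sigma(t_v-\frac12)+N\sum_{uv\in E}\sigma(t_u+t_v-1)$ over $[0,1]^N$. Their edge penalty is of first order, as ours is, but it has weight $N$, and they do not consider regression or margins.

Reductions with one coordinate per vertex also appear in Diakonikolas et al. (2019) and Goel et al. (2021). Myrisiotis (2026) studies exact single-neuron training with the loss threshold as the parameter. We know of no earlier proof of Theorems 1.1 and 1.2 other than that of the source paper.

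### 1.4 Discussion

The reduction becomes smaller as well as simpler. A graph on $N$ vertices yields at most $N^2$ points in place of $O(N^{\lceil p\rceil+3})$, and one sample serves every $p$. The source paper allows arbitrary real labels, although its hard instances use only $0$ and $1$. Remark B.2 recovers that extra feature, also by sorting.

Myrisiotis (2026) mentions a reported refutation of ETH, which we have not examined. Theorem 5.2 includes an unconditional transfer of running times from training to multicolored clique. Neither that transfer nor the W[1]-hardness depends on the status of ETH.

### 1.5 Open Problems

The source paper asks about multiplicative approximation at a bounded margin. Our identity does not settle this, since on our instances the zero neuron is already close to optimal in ratio.

### 1.6 Paper Organization

Section 2 gives the definitions. Sections 3, 4 and 5 state the algorithm, its corollary and the lower bound. Appendix A lists the imported results, Appendix B compares the proofs, and Appendix C proves all the statements of Sections 3 to 5. No lemma of the source paper is used.

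## 2 PRELIMINARIES

### 2.1 The Training Problem

A *sample* consists of $n\ge2$ rational pairs $(x_i,y_i)\in\mathbb R^d\times\mathbb R$ with $\|x_i\|\le1$. Put $\tilde x_i=(x_i,1)$, so that $\|\tilde x_i\|^2\le2$. A *neuron* is a vector $\theta=(w,b)\in\mathbb R^{d+1}$. At point $i$ its *preactivation* is $\theta^\top\tilde x_i$ and its *output* is $\sigma(\theta^\top\tilde x_i)$. A *loss* is a function $\ell:\mathbb R^2\to\mathbb R_{\ge0}$ that is convex and coercive in its first argument. The $\ell^p$ loss is $|\hat y-y|^p$.

**Problem 2.1.** Given a sample, find a neuron minimizing
$$\widehat L(\theta)=\sum_{i=1}^n\ell\big(\sigma(\theta^\top\tilde x_i),y_i\big).$$

We call the $i$-th term the *cost* of point $i$. Hardness refers to deciding whether the minimum is at most a given threshold. The letter $L$ denotes the bit length of the whole input, including the integer $M$ of Section 3.

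### 2.2 Patterns and Margins

**Definition 2.2.** The *activation pattern* of $\theta$ is $A(\theta)=\{i:\theta^\top\tilde x_i>0\}$. A neuron $\theta\ne0$ *separates the sample with margin $\gamma$* if $|\theta^\top\tilde x_i|\ge\gamma\|\theta\|$ for all $i$. An instance is *$\gamma$-separated* if some optimal neuron does so. Its *optimal margin* $\gamma^\star$ is the supremum of such $\gamma>0$, or $0$ if there is none.

For $A\subseteq\{1,\dots,n\}$, let $C_A$ be the cone of neurons whose preactivations are nonnegative on $A$ and nonpositive elsewhere. Every $\theta$ lies in $C_{A(\theta)}$. On $C_A$ we have
$$\widehat L(\theta)=\sum_{i\in A}\ell(\theta^\top\tilde x_i,y_i)+\sum_{i\notin A}\ell(0,y_i),$$
which is convex. The *fixed-pattern program* $\Phi_A$ minimizes $\widehat L$ over $C_A$. An *exact solver* returns a minimizer and its value.

## 3 TRAINING FROM SIGNED SUMS

Fix $\gamma\in(0,1]$ and an integer $M\ge2/\gamma^2$. Let $U_M$ be the set of sums of at most $M$ of the vectors $\pm\tilde x_1,\dots,\pm\tilde x_n$, with repetition allowed.

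### 3.1 Recovering the Pattern

**Lemma 3.1** (proved in Appendix C)**.** *Let $\theta$ separate the sample with margin $\gamma$, and let $P$ be the orthogonal projection onto a subspace containing $\theta$. Then $A(Pu)=A(\theta)$ for some $u\in U_M$.*

When an exact solver is available, we need only the case where $P$ is the identity.

### 3.2 Recovering the Neuron

Under squared loss, a second choice of $P$ does the work of the solver. For a set $A$ of indices put
$$Q_A=\sum_{i\in A}\tilde x_i\tilde x_i^\top,\qquad r_A=\sum_{i\in A}y_i\tilde x_i,\qquad W_A=\{z: Q_Az\in\mathbb R\,r_A\}.$$
Thus $W_A$ is the subspace of vectors that satisfy the normal equations on $A$ up to a scalar. Let $P_A$ be the orthogonal projection onto $W_A$.

**Lemma 3.2** (proved in Appendix C)**.** *Under squared loss, let $\theta$ be an optimal neuron that separates the sample with margin $\gamma$, and let $A=A(\theta)$. Then, for some $u\in U_M$, a positive multiple of $P_Au$ is optimal.*

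### 3.3 The Algorithm

**Algorithm 1.** Return a candidate of least loss, where the candidates are formed in one of two ways.

- (i) *With an exact solver.* For each $u\in U_M$, take a minimizer of $\Phi_{A(u)}$.
- (ii) *For squared loss, without a solver.* For each $u,u'\in U_M$, take the best nonnegative multiple of $P_{A(u)}u'$.

**Theorem 3.3** (restatement of Theorem 1.1; proved in Appendix C)**.** *On a $\gamma$-separated instance, Algorithm 1 returns an optimal neuron. Version (i) takes time $(2n)^{M+1}(T_{\rm cvx}(L)+\mathrm{poly}(L))$ if the solver takes time $T_{\rm cvx}(L)$. Version (ii) takes time $(2n)^{2M+2}\mathrm{poly}(L)$. With $M=\lceil2/\gamma^2\rceil$, this gives time $n^{O(1/\gamma^2)}\mathrm{poly}(L)$ for squared loss, for $\ell^1$ loss, and for every loss with a polynomial-time exact solver.*

## 4 THE CONSEQUENCE FOR DIMENSION HARDNESS

Choosing $M$ as a function of the dimension gives the following.

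**Theorem 4.1** (restatement of Theorem 1.3; proved in Appendix C)**.** *Let $p\in\{1,2\}$. Consider a family of instances under the $\ell^p$ loss that satisfies one of two conditions.*

*(a) There is a computable $\psi:\mathbb N\to\mathbb Q$ with $\psi(d)\to\infty$ such that, for all large $d$, every instance of dimension $d$ has $(\gamma^\star)^2\ge\psi(d)/d$.*

*(b) There is a computable $\lambda:\mathbb N\to\mathbb N$ with $\lambda(d)=o(d)$ such that every instance of dimension $d$ is $\gamma$-separated for some $\gamma\in(0,1]$ with $1/\gamma^2\le\lambda(d)$.*

*Then one algorithm solves the family in time $\varphi(d)n^{o(d)}\mathrm{poly}(L)$ with $\varphi$ computable. In particular, (a) fails for every family that has no such algorithm.*

## 5 THE LOWER BOUND FROM INDEPENDENT SETS

**The Construction.** Let $H=(V,E)$ be a graph with at least two vertices and with independence number $\alpha$. Let $e_v$, for $v\in V$, be the standard basis of $\mathbb R^V$. The sample $S_H$ consists of
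$$(e_v,\,+1)\quad\text{for }v\in V,\qquad\qquad\big(\tfrac12(e_u+e_v),\,-1\big)\quad\text{for }uv\in E.$$
It has $n=|V|+|E|$ points, and all its inputs lie in the unit ball.

**Lemma 5.1** (proved in Appendix C)**.** *For every $p\ge1$, the least $\ell^p$ loss on $S_H$ is $n-\alpha$. It is attained by a neuron that separates $S_H$ with margin $1/\sqrt{16\alpha+9}$.*

**Theorem 5.2** (restatement of Theorem 1.2; proved in Appendix C)**.** *For every $p\ge1$, training under the $\ell^p$ loss on $\gamma$-separated instances is W[1]-hard in the integer parameter $\kappa=1/\gamma^2$. An algorithm with running time $\varphi(\kappa)n^{g(\kappa)}\mathrm{poly}(L)$ would decide multicolored clique, on $N$ vertices and $k$ colors, in time*
$$\varphi(16k+9)\,N^{2g(16k+9)+O(1)}.$$
*Under ETH there is therefore no such algorithm with $\varphi$ computable and $g(\kappa)=o(\kappa)$.*

## AI USE STATEMENT

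The proofs and the text were produced by Claude (Anthropic). They have not been checked in a proof assistant.

## REPRODUCIBILITY STATEMENT

The paper contains no experiments. Section 2, the definitions and statements of Sections 3 to 5, and Appendices A and C suffice to check the three theorems.

## A RESULTS TAKEN FROM THE LITERATURE

Gaussian elimination and linear programming over the rationals take polynomial time (Schrijver, 1986, Chapters 3 and 13). In Theorem 3.3, linear programming is used only for the $\ell^1$ loss.

In *multicolored clique* we are given a graph on $N$ vertices, colored with $k$ colors, and must decide whether some clique contains a vertex of every color.

**Theorem A.1** (Cygan et al., 2015, Theorem 13.25 and Corollary 14.23)**.** *Multicolored clique is W[1]-hard in $k$. Under ETH it has no algorithm with running time $\varphi(k)N^{o(k)}$ for computable $\varphi$.*

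The next result is used only for the finitely many small dimensions in Theorem 4.1.

**Theorem A.2** (Arora et al., 2018, proof of Theorem 4.1)**.** *For fixed $d$ and $p\in\{1,2\}$, Problem 2.1 under the $\ell^p$ loss is solvable in polynomial time.*

Their algorithm tries both signs of an output weight. We keep only the positive sign.

## B COMPARISON WITH THE EARLIER PROOF

The theorems do not depend on this appendix.

**Remark B.1.** The table lists what each step requires in the two proofs.

| Step | Source paper | This paper |
|---|---|---|
| Finding the pattern | Perceptron mistake bound, cited | Its two inequalities, proved in Lemma 3.1 |
| Finding the neuron, squared loss | Attainment by Fourier–Motzkin elimination and compactness; exact quadratic programming | Lemma 3.1 again; Gaussian elimination |
| Hard instance | Threshold $\delta$ and multiplicity $R$, tuned to $N$, $k$ and $p$ | One point per vertex and per edge |
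| Its optimum | Three vertex classes, nested cases, Bernoulli's inequality | One pairing, one use of convexity |
| Graphs with $N<2k$ | Brute force and two special instances | The same construction |

Version (ii) of Algorithm 1 pays for dropping the solver by doubling the exponent. A reader content to cite Kozlov et al. (1980), as the source paper does, can skip Lemma 3.2 and run version (i) for squared loss too. This gives exactly the running time of the source paper.

**Remark B.2.** Hardness with labels in $\{0,1\}$ also follows by sorting, if one returns to the repeated midpoints of the earlier reductions. Let $N=|V|$ and $m=\lceil p\rceil$. Replace each edge point of $S_H$ by $R=N(2mN)^m$ copies labeled $0$. The witness neuron of Lemma 5.1 keeps its margin and now has loss $N-\alpha$.

To see that this is optimal, sort the vertex preactivations of any neuron as $t_1\ge\dots\ge t_N$. If $\alpha=N$ or $t_{\alpha+1}\le0$, the last $N-\alpha$ vertices cost $1$ each. Otherwise the first $\alpha+1$ vertices span an edge, whose midpoint has output at least $t_\alpha/2$. If $t_\alpha\ge1/(mN)$, its copies cost at least $R(2mN)^{-p}\ge N$. If $t_\alpha<1/(mN)$, each of the last $N-\alpha+1$ vertices costs at least $(1-\frac1{mN})^p\ge1-\frac1N$, for a total of at least $N-\alpha$.

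The proof of Theorem 5.2, with threshold $N-k$ and $n=O(N^{m+3})$, now gives Theorem 1.2 for these labels.

## C DEFERRED PROOFS

**Proof of Lemma 3.1.** Scale $\theta$ to unit length. Let $\chi_i\in\{\pm1\}$ be the sign of $\theta^\top\tilde x_i$, and put $z_i=\chi_iP\tilde x_i$. Then $\|z_i\|^2\le2$, and $\theta^\top z_i\ge\gamma$ because $P\theta=\theta$.

Call a sum $z$ of $m$ of the $z_i$, with repetition allowed, *short* if $\|z\|^2\le2m$. The empty sum is short. Every short sum satisfies $\gamma m\le\theta^\top z\le\sqrt{2m}$, so $m\le2/\gamma^2\le M$. Take a short sum $z$ with $m$ as large as possible. For each $i$ the sum $z+z_i$ is not short, so
$$2m+2<\|z+z_i\|^2\le2m+2z^\top z_i+2.$$
Since $Pz=z$, this gives $\chi_i\,z^\top\tilde x_i=z^\top z_i>0$. Hence $A(z)=A(\theta)$, and by construction $z=Pu$ with $u\in U_M$. □

**Proof of Lemma 3.2.** No preactivation of $\theta$ is zero. Near $\theta$, the function $\widehat L(z)$ therefore equals $\sum_{i\in A}(z^\top\tilde x_i-y_i)^2$ plus a constant. Its gradient vanishes at the optimum $\theta$, so $Q_A\theta=r_A$ and $\theta\in W_A$.

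Lemma 3.1 now gives $u\in U_M$ such that $z=P_Au$ has pattern $A$. If $A$ is empty, both $z$ and $\theta$ output zero at every point, and we are done. Otherwise, since $z\in W_A$, there is a scalar $c$ with $Q_Az=c\,r_A=c\,Q_A\theta$. Then
$$\sum_{i\in A}\big(z^\top\tilde x_i-c\,\theta^\top\tilde x_i\big)^2=(z-c\theta)^\top Q_A(z-c\theta)=0.$$
Both neurons have positive preactivations on $A$, so $c>0$. Thus $z/c$ and $\theta$ have equal outputs on $A$, and both output zero elsewhere. Hence $z/c$ is optimal. □

**Proof of Theorem 3.3.** *Correctness.* It suffices to show that some candidate is optimal. Let $\theta$ be an optimal neuron with margin $\gamma$. By Lemma 3.1 with $P$ the identity, some $u\in U_M$ has $A(u)=A(\theta)$. In version (i), the cone $C_{A(u)}$ contains $\theta$, so the minimizer of $\Phi_{A(u)}$ is optimal. In version (ii), Lemma 3.2 supplies a $u'$ for which the candidate of $(u,u')$ is optimal.

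*Running time.* There are $\sum_{m\le M}(2n)^m\le(2n)^{M+1}$ sequences of at most $M$ signed inputs. The sum of each is obtained from that of its prefix by one addition, and has $\mathrm{poly}(L)$ bits. This gives the bound for version (i). For the $\ell^1$ loss, $\Phi_A$ is a feasible linear program with a nonnegative objective, so it has a polynomial-time exact solver.

In version (ii), Gaussian elimination on $Q_Az=c\,r_A$, in the unknowns $(z,c)$, yields a basis matrix $B$ of $W_A$. Then $P_A=B(B^\top B)^{-1}B^\top$, or $P_A=0$ if $W_A$ is trivial. The best multiple of a vector $z$ is found by minimizing the one-variable quadratic $\sum_i(a\,\sigma(z^\top\tilde x_i)-y_i)^2$ over $a\ge0$. Each pair $(u,u')$ therefore takes time $\mathrm{poly}(L)$.

Finally, $M=\lceil2/\gamma^2\rceil$ and $n\ge2$ give $(2n)^{M+1}\le n^{8/\gamma^2}$. □

**Proof of Theorem 4.1.** In case (b), put $M=2\lambda(d)$. In case (a), fix $d_0$ such that, for $d\ge d_0$, the hypothesis holds and $\psi(d)>0$. Use Theorem A.2 for $d<d_0$, and otherwise put $M=\lceil2d/\psi(d)\rceil+1$. Then $\gamma=\sqrt{2/M}$ is at most $1$ and is smaller than $\gamma^\star$, so the instance is $\gamma$-separated.

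In both cases $M=o(d)$ is computable from $d$, and Theorem 3.3 solves the instance in time $n^{4M+4}\mathrm{poly}(L)$. The factor $\varphi(d)$ covers the computation of $M$. □

**Proof of Lemma 5.1.** *Lower bound.* Fix a neuron, and list the vertices in increasing order of preactivation, breaking ties arbitrarily. Let $I$ be the set of vertices with no later neighbor. This set is independent. Pair each vertex $v\notin I$ with an edge joining it to a later neighbor. No edge is used twice, since it can be paired only with its earlier endpoint.

The preactivation at a midpoint is the average of those at its endpoints. So if $v$ has output $s$, the edge paired with $v$ has output at least $s$. By convexity of $|\cdot|^p$, the pair costs at least
$$|1-s|^p+|1+s|^p\ge2.$$
Each unpaired edge costs at least $1$, because outputs are nonnegative. The pairs and the unpaired edges comprise $n-|I|$ points, so the loss is at least $n-|I|\ge n-\alpha$.

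*The witness.* Let $K$ be a maximum independent set, and take $w=4\sum_{v\in K}e_v$ and $b=-3$. The preactivation is $1$ on $K$, it is $-3$ on the other vertices, and it is $-1$ or $-3$ on the edges. The points of $K$ cost $0$ and all other points cost $1$, so the loss is $n-\alpha$. Every preactivation has absolute value at least $1$, and $\|(w,b)\|^2=16\alpha+9$, which gives the margin. □

**Proof of Theorem 5.2.** Let $G$ be an instance of multicolored clique. We may assume $2\le k\le N$, the other cases being trivial. Form $H$ on the same vertices by joining two distinct vertices when they share a color or are nonadjacent in $G$. The independent sets of $H$ are the cliques of $G$ with distinct colors. Hence $\alpha\le k$, with equality exactly when $G$ is a yes-instance.

Output the sample $S_H$, the threshold $n-k$ and the parameter $1/\gamma^2=16k+9$. By Lemma 5.1 the margin promise holds whatever the answer is, and the optimum $n-\alpha$ is at most $n-k$ exactly when $G$ is a yes-instance. The reduction takes polynomial time, with $n\le N^2$ and $L=\mathrm{poly}(N)$. This gives the stated transfer of running times. Theorem A.1 then gives the W[1]-hardness and the bound under ETH. □
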